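# SPHERES AND SUSPENSIONS IN THE DUALITY OF CONVEX IMPLICIT VECTOR VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine what the dual problem of Ansari, Yang and Yao says about an implicit vector variational problem with finitely many criteria, say $m$, whose bifunctions are continuous and convex in the second variable. In Banach spaces, the dual solutions over a point form a contractible set if the point solves the primal problem, and a set with the homotopy type of the $(m-2)$-sphere if it does not. For $m\ge2$, every point therefore carries dual solutions, the sum rule assumed in the known converse duality theorem never holds, and $m-2$ is the least degree in which homotopy recognizes primal solutions. In finite dimensions, for a pointed cone, a closed convex feasible set and jointly continuous bifunctions, the whole dual solution set has the Čech cohomology of the $(m-1)$-fold suspension of the primal solution set. For semialgebraic data it also has the homotopy type of this suspension. Examples mark the limits of these results.

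## 1. INTRODUCTION

A scalar variational problem can often be solved through its dual. Mosco [15] proved this for variational inequalities, and Dolcetta and Matzeu [7] for implicit variational problems. Yang [18] studied duality for vector variational inequalities. Ansari, Yang and Yao [3] then used weak subgradients to attach a dual to the implicit vector variational problem. For convex data, they showed under an external stability condition that a primal solution gives a dual solution. They obtained the converse by assuming an exact sum rule for weak subdifferentials, which they verified for a class of cones that turns out to consist of the half-spaces.

Generalized vector equilibrium problems were treated in [2]. Sach, Kim, Tuan and Lee [16] gave examples against some earlier duality statements for vector variational inequalities and proposed new duals. Other duals can be found in [1, 19]. El Maghri and Laghdir [10] proved an exact sum rule, under a regularity condition, in which one weak subdifferential is replaced by a strong one. These developments modify the problem, the dual or the subdifferential. The topology of primal solution sets has also been studied (see, for example, [11]), but we know of no earlier description of the topology of the solution set of the dual in [3].

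In this paper, we find how far the converse duality theorem of [3] can be taken for continuous convex data with $m$ criteria. Over a point which is not a primal solution, the set of dual solutions has the homotopy type of the sphere $\mathbb S^{m-2}$ when $m$ is finite. This sphere is empty only for $m=1$. Hence non-emptiness cannot recognize primal solutions for $m\geq2$, connectedness cannot do so for $m\geq3$, and so on. This lower bound is attained, since the set is contractible over a primal solution. We then show, for jointly continuous finite-dimensional problems with a pointed cone and a closed feasible set, that the dual retains all the cohomology of the primal solution set, shifted by $m-1$ degrees. For instance, such a problem with two criteria is solvable if and only if its dual solution set is connected.

Our tools are linear scalarization, the selection argument of Browder [6] and the Vietoris–Begle theorem. The idea of comparing the two projections of a relation goes back to Dowker [8].

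## 2. PRELIMINARIES

Let $X\ne\{0\}$ and $Y$ be real Banach spaces, and let $C\neq Y$ be a closed convex cone in $Y$ with $\operatorname{int}C\ne\emptyset$. We write $y\not\geq_{\operatorname{int}C}y'$ for $y-y'\notin\operatorname{int}C$. The space $L(X,Y)$ of continuous linear operators and the duals $X^*,Y^*$ carry their norm topologies. Evaluation and composition are written by juxtaposition. For $y\in Y$ and $a\in X^*$, the operator $h\mapsto (ah)y$ is denoted by $y\otimes a$.

Let $K\subseteq X$ be non-empty and convex, and let $\varphi,g:K\times X\to Y$. The *implicit vector variational problem* is the following.

(P) Find $x\in K$ such that
$$\varphi(x,x)+g(x,x)\not\geq_{\operatorname{int}C}\varphi(x,y)+g(x,y),\quad\text{for all }y\in K.$$

Its solution set is denoted by $S$. The choice $\varphi=0$, $g(x,y)=p(x)(y-x)$, with $p:K\to L(X,Y)$, gives the vector variational inequality. We shall use the following hypothesis.

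(H) For each $x\in K$, the maps $\varphi(x,\cdot)$ and $g(x,\cdot)$ are continuous on $X$ and convex with respect to $C$.

Continuity is not listed among the hypotheses of the duality theorems in [3]. It follows from convexity when $X,Y$ are finite-dimensional and $C$ is pointed.

Put
$$F_x(h)=\varphi(x,x+h)-\varphi(x,x),\qquad G_x(h)=g(x,x+h)-g(x,x).$$
In examples we specify $F_x,G_x$ and take $\varphi(x,y)=F_x(y-x)$, $g(x,y)=G_x(y-x)$. The *weak subdifferentials*, with the constraint attached to $\varphi$, are
$$\partial^w\varphi(x,x)=\{l\in L(X,Y): lh\not\geq_{\operatorname{int}C}F_x(h)\text{ for all }h\in K-x\},$$
$$\partial^wg(x,x)=\{l\in L(X,Y): lh\not\geq_{\operatorname{int}C}G_x(h)\text{ for all }h\in X\}.$$
We define
$$D(x)=\partial^w\varphi(x,x)\cap(-\partial^wg(x,x)),\qquad \mathcal D=\{(x,l):x\in K,\ l\in D(x)\}.$$

The dual problem of [3] is posed for $K=X$. Let $\varphi^*(x,l)$ consist of the points $u$ in the closure of $A=\{ly-\varphi(x,y):y\in X\}$ for which $(A-u)\cap\operatorname{int}C=\emptyset$.

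(D) Find $(x,l)$ such that $-l\in\partial^wg(x,x)$, the vector $u=lx-\varphi(x,x)$ lies in $\varphi^*(x,l)$, and
$$u-lx\not\geq_{\operatorname{int}C}u'-l'x,\quad\text{for all }l'\in L(X,Y),\ u'\in\varphi^*(x,l').$$

**Lemma 2.1.** If $K=X$, then the solution set of (D) is $\mathcal D$.

**Proof.** The condition $u\in\varphi^*(x,l)$ is equivalent to $l\in\partial^w\varphi(x,x)$ [3, Lemma 4.1]. The last condition in (D) reads $l'x-\varphi(x,x)-u'\notin\operatorname{int}C$, which always holds by the definition of $\varphi^*(x,l')$. □

We therefore call $\mathcal D$ the *dual solution set* for every $K$.

Fix $e\in\operatorname{int}C$ and let
$$B=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda e=1\},\qquad \beta=\sup_{\lambda\in B}\|\lambda\|.$$
The set $B$ is non-empty, convex and bounded, and $C=\{y:\lambda y\ge0\text{ for all }\lambda\in B\}$. The *number of criteria* is
$$m=\dim\big(Y/(C\cap(-C))\big)\in\{1,2,\dots,\infty\}.$$
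Thus $m=\dim Y$ if $C$ is pointed, and $m=1$ if and only if $C$ is a half-space. If $m\ge2$, then $B$ has two distinct, hence linearly independent, elements. So we can choose
$$\lambda_+,\lambda_-\in B\ \text{ and }\ y_0\in Y\quad\text{with}\quad\lambda_+y_0=1,\quad\lambda_-y_0=-1.\tag{1}$$
The sum rule in [3] was verified under the condition $Y=C\cup(-\operatorname{int}C)$, numbered (7) there. By (1), this condition holds only for $m=1$.

The closed subspace
$$N=\{y\in Y:\lambda y=\mu y\text{ for all }\lambda,\mu\in B\}=\mathbb Re\oplus(C\cap(-C))$$
has codimension $m-1$. The quotient map $Y\to Y/N$ has a continuous right inverse by the Bartle–Graves theorem, so $Y\setminus N$ is homotopy equivalent to the unit sphere of $Y/N$. For finite $m$ this sphere is homeomorphic to $\mathbb S^{m-2}$, where $\mathbb S^{-1}=\emptyset$. For $m=\infty$ it is contractible. For these facts, see [4, Chapters 1 and 3].

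The letter $w$ will always stand for a quadruple $(\lambda,\mu,a,b)\in B\times B\times X^*\times X^*$. Let $M(x)$ be the set of all $w$ such that
$$ah\le\lambda F_x(h)\ \text{ for all }h\in K-x,\qquad bh\le\mu G_x(h)\ \text{ for all }h\in X.\tag{2}$$
These inequalities are linear in $w$, so $M(x)$ is convex.

**Lemma 2.2.** Assume (H) and let $x\in K$.

(a) For all $\lambda,\mu\in B$ there are $a,b$ with $(\lambda,\mu,a,b)\in M(x)$.

(b) $l\in D(x)$ if and only if some $w\in M(x)$ satisfies
$$\lambda l=a,\qquad\mu l=-b.\tag{3}$$

(c) $x\in S$ if and only if some $w\in M(x)$ satisfies $\lambda=\mu$ and $a+b=0$.

**Proof.** For (a), take subgradients at $0$ of the continuous convex functions $\lambda F_x,\mu G_x:X\to\mathbb R$.

Let $\Phi$ be a convex map from a non-empty convex set $A$ to $Y$. Then $\Phi(A)$ misses $-\operatorname{int}C$ if and only if $\lambda\Phi\ge0$ on $A$ for some $\lambda\in B$. Sufficiency is clear, and necessity follows by separating the convex set $\Phi(A)+C$ from $-\operatorname{int}C$. Applying this to $F_x-l$ on $K-x$ and to $G_x+l$ on $X$ gives (b).

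Applying it to $F_x+G_x$, we see that $x\in S$ if and only if $0$ minimizes $\lambda F_x+\lambda G_x$ on $K-x$ for some $\lambda\in B$. Since $\lambda G_x$ is continuous, the scalar subdifferential sum rule [9, Chapter I] gives (c). □

The following selection lemma is essentially due to Browder.

**Lemma 2.3.** [6] Let $Z$ be a metric space and $M$ a convex subset of a normed space. Let $\Psi:Z\to2^M$ have non-empty convex values, and let $\{z:w\in\Psi(z)\}$ be open for each $w\in M$. Then $\Psi$ has a continuous selection.

Indeed, if $\{\theta_w\}$ is a locally finite partition of unity subordinate to these open sets, then $z\mapsto\sum_w\theta_w(z)w$ is such a selection.

## 3. DUAL SOLUTIONS OVER A POINT

We first determine the homotopy type of $D(x)$.

**Theorem 3.1.** Let $X,Y,C,K$ be as in Section 2, assume (H), and let $x\in K$.

(a) If $x\in S$, then $D(x)$ deformation retracts onto an affine subspace $\{l:\lambda_0l=a_0\}$, where $\lambda_0\in B$ and $a_0\in X^*$. In particular, $D(x)$ is contractible.

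(b) If $x\notin S$, choose $h\in K-x$ with $F_x(h)+G_x(h)\in-\operatorname{int}C$. Then
$$r(l)=F_x(h)-lh$$
defines a homotopy equivalence $D(x)\to Y\setminus N$. In particular, $D(x)$ has the homotopy type of $\mathbb S^{m-2}$ if $m<\infty$, and is contractible if $m=\infty$.

**Proof.** (a) By Lemma 2.2(c), $M(x)$ contains a point $w_0=(\lambda_0,\lambda_0,a_0,-a_0)$. By Lemma 2.2(b), the affine subspace $\{l:\lambda_0l=a_0\}$ lies in $D(x)$. It is non-empty, since it contains $e\otimes a_0$. For $l\in D(x)$ and $t\in[0,1]$, put
$$l_t=l+t\,e\otimes(a_0-\lambda_0l).$$
Let $w\in M(x)$ satisfy (3). Since every element of $B$ equals $1$ at $e$, we have
$$\big((1-t)\lambda+t\lambda_0\big)l_t=(1-t)a+ta_0,\qquad\big((1-t)\mu+t\lambda_0\big)l_t=-(1-t)b+ta_0.$$
So $l_t$ and $(1-t)w+tw_0\in M(x)$ satisfy (3), and hence $l_t\in D(x)$. Moreover $\lambda_0l_1=a_0$, and $l_t=l$ whenever $\lambda_0l=a_0$. This is the required deformation.

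(b) Choose $\delta>0$ with $F_x(h)+G_x(h)+\delta e\in-C$. If $w\in M(x)$ and $l$ satisfy (3), then (2) gives
$$\lambda r(l)\ge0,\qquad\mu r(l)=\mu F_x(h)+bh\le\mu\big(F_x(h)+G_x(h)\big)\le-\delta.$$
Therefore
$$(\lambda-\mu)r(l)\ge\delta,\tag{4}$$
and $r$ maps $D(x)$ into $Y\setminus N$. If $m=1$, both sets are thus empty. Let $m\geq2$.

For $w\in M(x)$, $y\in Y$ with $(\lambda-\mu)y>0$, and any $l\in L(X,Y)$, define
$$\Pi(w,y,l)=l+\frac{y-(\mu y)e}{(\lambda-\mu)y}\otimes(a-\lambda l)+\frac{y-(\lambda y)e}{(\lambda-\mu)y}\otimes(b+\mu l).\tag{5}$$
The pair $(\lambda,\mu)$ takes the values $(1,0)$ on the first fraction and $(0,-1)$ on the second. Hence $\lambda\Pi=a$ and $\mu\Pi=-b$. Thus $\Pi$ is a continuous map with values in $D(x)$.

For $y\in Y\setminus N$, the set $\{w\in M(x):(\lambda-\mu)y>0\}$ is convex, and it is non-empty by Lemma 2.2(a). Its defining condition is open in $y$. Lemma 2.3 gives a continuous selection $\omega(y)$, and we put
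$$s(y)=\Pi(\omega(y),y,0)\in D(x).$$
If $\lambda,\mu$ are the first two components of $\omega(y)$, then $\lambda-\mu$ is positive at $y$ and, by (4), at $r(s(y))$. The segment joining these points therefore misses $N$. So $r\circ s$ is homotopic to the identity of $Y\setminus N$.

It remains to treat $s\circ r$. For $(l,t)\in D(x)\times(0,1]$, consider the set of all $w\in M(x)$ such that
$$\|a-\lambda l\|<t,\qquad\|b+\mu l\|<t,\qquad(\lambda-\mu)r(l)>\delta/2.\tag{6}$$
This set is convex, and it is non-empty by Lemma 2.2(b) and (4). For fixed $w$, the conditions (6) are open in $(l,t)$. Let $\eta(l,t)$ be a continuous selection, and define
$$\Theta(l,0)=l,\qquad\Theta(l,t)=\Pi(\eta(l,t),r(l),l)\quad\text{for }0<t\le1.$$
From (5) and (6),
$$\|\Theta(l,t)-l\|\le\frac{4t}{\delta}\,(1+\beta\|e\|)\,\|r(l)\|.$$
Hence $\Theta:D(x)\times[0,1]\to D(x)$ is continuous, also at $t=0$. Finally, consider
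$$(l,t)\mapsto\Pi\big((1-t)\eta(l,1)+t\,\omega(r(l)),\ r(l),\ (1-t)l\big).$$
This map is well defined, because the conditions $w\in M(x)$ and $(\lambda-\mu)r(l)>0$ are convex in $w$. It is a homotopy in $D(x)$ from $\Theta(\cdot,1)$ to $s\circ r$. Thus $s\circ r$ is homotopic to the identity of $D(x)$. □

The converse duality theorem [3, Theorem 4.2] assumes that the weak subdifferential of $\varphi+g$ is the sum of those of $\varphi$ and $g$. Outside the case of half-spaces, no continuous convex data satisfy this assumption at any point.

**Corollary 3.1.** Assume (H) and $m\ge2$. Then $D(x)\ne\emptyset$ for every $x\in K$. If $K=X$, then for every $x$,
$$\partial^w\varphi(x,x)+\partial^wg(x,x)=L(X,Y)\ne\partial^w(\varphi+g)(x,x).$$

**Proof.** The first assertion is contained in Theorem 3.1. Apply it with $\varphi(x,y)-l_0y$ in place of $\varphi(x,y)$, where $l_0\in L(X,Y)$ is arbitrary. We obtain $l$ with $l+l_0\in\partial^w\varphi(x,x)$ and $-l\in\partial^wg(x,x)$, which proves the equality. An operator sending some $h\ne0$ to $F_x(h)+G_x(h)+e$ is not a weak subgradient of $\varphi+g$. □

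Corollary 3.1 by itself is elementary, since (3) can be solved for $l$ whenever $\lambda\ne\mu$. The full strength of Theorem 3.1 gives the following lower bound, together with converse duality results which need no sum rule.

**Corollary 3.2.** Assume (H) and let $x\in K$.

(a) Let $2\le m<\infty$. For $0\le k<m-2$, every continuous map $\mathbb S^k\to D(x)$ is null-homotopic, whether or not $x\in S$. The same is true for $k=m-2$ if and only if $x\in S$. In particular, for $m=2$, the point $x$ solves (P) if and only if $D(x)$ is connected.

(b) For every $m$, finite or not, $x\in S$ if and only if $D(x)+e\otimes X^*=L(X,Y)$.

**Proof.** Part (a) follows from Theorem 3.1. If $x\in S$, then $l+e\otimes(a_0-\lambda_0l)\in D(x)$ for every $l\in L(X,Y)$, by Theorem 3.1(a). If $x\notin S$, take $h$ as in Theorem 3.1(b). Since $h\neq0$, there is $l$ with $lh=F_x(h)$. Then $r(l+e\otimes a)\in\mathbb Re\subseteq N$ for all $a\in X^*$, so none of the operators $l+e\otimes a$ belongs to $D(x)$. □

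The first example displays the sphere. It also shows that for $m=\infty$ no topological invariant of $D(x)$ can recognize primal solutions.

**Example 3.1.** Let $V$ be a Hilbert space, $X=K=\mathbb R$, $Y=\mathbb R\times V$, $C=\{(t,v):t\ge\|v\|\}$ and $e=(1,0)$. Take $F_x(h)=|h|e$ and $G_x(h)=(|h|+xh)e$. Then $S=[-2,2]$. Identifying $L(X,Y)$ with $Y$ and testing with $h=\pm1$, we get
$$D(x)=\{(t,v):|t|\le1+\|v\|,\ |t+x|\le1+\|v\|\}.$$
Thus $D(0)$ is homeomorphic to $[-1,1]\times V$. The set $D(4)=\{(t,v):|t+2|\le\|v\|-1\}$ is homeomorphic to the product of the unit sphere of $V$ and a closed planar sector. By theorems of Klee [12], the unit sphere and all closed convex bodies of $\ell^2$ are homeomorphic to $\ell^2$. For $V=\ell^2$, the sets $D(0)$ and $D(4)$ are therefore homeomorphic, although $0\in S$ and $4\notin S$.

Next we show that no bounded family of dual solutions can, by itself, certify a primal solution.

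**Example 3.2.** Let $K=X$, $m\ge2$ and $R>0$. Choose $u\in X^*$ and $h_0\in X$ with $\|u\|=\|h_0\|=uh_0=1$. Put $n(h)=\|h-(uh)h_0\|$ and $\kappa=\beta R+1$. With $y_0$ as in (1), let
$$F_x(h)=\kappa\big(n(h)e+(uh)y_0\big),\qquad G_x(h)=\kappa\big(n(h)e-(uh)y_0\big)-(uh)e.$$
Then (H) holds, and $S=\emptyset$ because $F_x(h_0)+G_x(h_0)=-e$. Since $n(h)+|uh|\ge\|h\|$, we have
$$\max_\pm\lambda_\pm F_x(h)\ge\beta R\|h\|,\qquad\max_\pm\lambda_\pm G_x(h)\ge\beta R\|h\|.$$
Hence, for every $x$, the set $D(x)$ contains all operators of norm at most $R$.

Finally, convexity cannot be relaxed to the diagonal convexity conditions of the existence theorem [3, Theorem 3.1].

**Example 3.3.** Let $X=K=Y=\mathbb R^2$ and $C=\mathbb R^2_+$. Let $u$ be the first coordinate functional, $F_x(h)=(0,-\|h\|)$ and $G_x(h)=(uh,uh)$. In the terminology of [3], $\varphi$ is $C$-diagonally convex because its first component vanishes, and $g$ is strongly $C$-diagonally convex because it is affine in $y$. Taking $h=(-1,0)$ shows that $S=\emptyset$.

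Write $l=(l_1,l_2)$ with $l_i\in X^*$. If $l_1\ne0$, choose a unit vector $h\in\ker l_1$ with $l_2h\ge0$. A small perturbation of $h$ satisfies $l_1h>0$ and $l_2h+\|h\|>0$. It follows that $\partial^w\varphi(x,x)=\{l:l_1=0\}$. By scalarization, $-l\in\partial^wg(x,x)$ if and only if $0$ lies on the segment from $u+l_1$ to $u+l_2$. Therefore $D(x)=\{(0,-tu):t\ge1\}$, which is contractible although $x\notin S$.

## 4. THE SOLUTION SET OF THE DUAL PROBLEM

We now let $x$ vary. Denote by $\tilde H^q$ reduced Čech cohomology with integer coefficients. By convention, $\tilde H^{-1}(\emptyset)=\mathbb Z$ and all other groups in negative degrees vanish. The unreduced suspension is denoted by $\Sigma$, with $\Sigma\emptyset=\mathbb S^0$.

We need special cases of the Vietoris–Begle theorem and of Lacher's theorem on proper cell-like maps between Euclidean neighborhood retracts. The latter applies because closed semialgebraic sets have locally finite triangulations, which can be chosen compatible with finitely many semialgebraic subsets [14].

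**Lemma 4.1.** Let $f:E\to E'$ be a continuous map between closed subsets of Euclidean spaces. Assume that preimages of compact sets are compact, and that all fibers are non-empty and convex.

(a) [17, Theorem 6.9.15] The map $f$ induces isomorphisms in Čech cohomology.

(b) [13] If $E$ and $E'$ are semialgebraic, then $f$ is a homotopy equivalence.

**Theorem 4.1.** Assume that the following conditions hold.

(i) $X$ and $Y$ are finite-dimensional and $C$ is pointed, so that $m=\dim Y$.

(ii) $K$ is non-empty, closed and convex.

(iii) $\varphi$ and $g$ are continuous on $K\times X$ and convex in the second variable.

Then
$$\tilde H^q(\mathcal D)\cong\tilde H^{q-m+1}(S),\quad\text{for all }q\in\mathbb Z.\tag{7}$$
If, in addition, $K,C,\varphi$ and $g$ are semialgebraic, then $\mathcal D$ is homotopy equivalent to $\Sigma^{m-1}S$.

**Proof.** Give $X$ and $Y$ Euclidean norms. Let $\pi$ be the orthogonal projection of $Y$ onto $e^\perp$. Let $U$ be the closed unit ball of $e^\perp$ and $\partial U=\{z\in U:\|z\|=1\}$. We shall compare $\mathcal D$ with
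$$J=(K\times\partial U)\cup(S\times U).$$

For $\lambda,\mu\in B$, the functional $\lambda-\mu$ vanishes at $e$. Hence
$$\lambda-\mu=(\lambda-\mu)\pi,\qquad\|\lambda-\mu\|=\max_{z\in U}(\lambda-\mu)z.$$
Since $C$ is pointed, $B$ spans $Y^*$, so its affine hull is $\{\lambda:\lambda e=1\}$. Thus there is $\rho>0$ such that $B-B$ contains every functional of norm at most $\rho$ that vanishes at $e$.

The function
$$c(x)=\beta\max_{\|h\|\le1}\big(\|F_x(h)\|+\|G_x(h)\|\big)$$
is continuous on $K$. By (2), every $w\in M(x)$ has $\|b\|\le c(x)$. The subgradients chosen in the proof of Lemma 2.2(a) also satisfy $\|a\|\le c(x)$. By (ii) and (iii), the sets $S$ and $\{(x,w):x\in K,\ w\in M(x)\}$ are closed. For the latter, write $h=y-x$ in (2) with $y$ fixed.

Define five sets, in each of which $x\in K$ and $\tau\ge0$:
$$\begin{aligned}
E_0&=\{(x,\tau,l):l\in D(x),\ \|\pi l\|\le\tau\},\\
E_1&=\{(x,\tau,l,w):w\in M(x),\ \lambda l=a,\ \mu l=-b,\ \|\pi l\|\le\tau\},\\
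E_2&=\{(x,\tau,w):w\in M(x),\ \|a+b\|\le\tau\|\lambda-\mu\|\},\\
E_3&=\{(x,\tau,w,z):(x,\tau,w)\in E_2,\ z\in U,\ (\lambda-\mu)z=\|\lambda-\mu\|\},\\
E_4&=\{(x,\tau,z):(x,\tau,w,z)\in E_3\text{ for some }w\}.
\end{aligned}$$
On $E_1$ we have
$$a+b=(\lambda-\mu)\pi l,\qquad l=\pi l+e\otimes(a-\lambda\pi l).\tag{8}$$
By Lemma 2.2(b) and the first identity in (8), omitting coordinates gives maps
$$E_0\longleftarrow E_1\longrightarrow E_2\longleftarrow E_3\longrightarrow E_4.\tag{9}$$
We check that Lemma 4.1 applies to each of them.

The sets $E_1,E_2,E_3$ are closed. When $(x,\tau)$ ranges over a compact subset of $K\times[0,\infty)$, the quantities $\lambda,\mu,b,a+b,z$ are bounded, and so is $l$ by (8). Hence the parts of $E_1,E_2,E_3$ over this compact set are compact. The same holds for $E_0$ and $E_4$, which are the images of $E_1$ and $E_3$. Thus all five sets are closed, and under each map in (9) preimages of compact sets are compact.

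The fibers are as follows.

- A fiber of $E_1\to E_0$ is the set of $w\in M(x)$ satisfying (3) for a fixed $l$. It is convex, and it is non-empty by Lemma 2.2(b).

- A fiber of $E_1\to E_2$ is the set of $l$ satisfying (3) and $\|\pi l\|\le\tau$ for a fixed $w$. It is convex. If $\lambda=\mu$, then $a+b=0$ and we put $T=0$. Otherwise, take $z\in U$ with $(\lambda-\mu)z=\|\lambda-\mu\|$ and put $T=z\otimes(a+b)/\|\lambda-\mu\|$. In both cases $T=\pi T$, $\|T\|\le\tau$ and $(\lambda-\mu)T=a+b$. So $T+e\otimes(a-\lambda T)$ lies in the fiber.

- A fiber of $E_3\to E_2$ is a single point if $\lambda\ne\mu$, and is $U$ if $\lambda=\mu$.

- A fiber of $E_3\to E_4$ is non-empty by definition. Since $\|z\|\le1$, it consists of the $w\in M(x)$ such that
$$\|\lambda-\mu\|\le(\lambda-\mu)z,\qquad\|a+b\|\le\tau(\lambda-\mu)z.\tag{10}$$
For fixed $\tau$ and $z$, these conditions are convex in $w$.

Hence all maps in (9) induce isomorphisms in cohomology. The set $E_0$ is homeomorphic to $\mathcal D\times[0,\infty)$, and so it is homotopy equivalent to $\mathcal D$.

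Next we show that $(x,\tau,z)\mapsto(x,z)$ is a homotopy equivalence $E_4\to J$. If $(x,\tau,z)\in E_4$ and $\|z\|<1$, then (10) forces $\lambda=\mu$ and $a+b=0$. So $x\in S$ by Lemma 2.2(c), and the map takes its values in $J$. We claim that
$$\big(x,\,2c(x)/\rho,\,z\big)\in E_4,\quad\text{for all }(x,z)\in J.\tag{11}$$
If $x\in S$, the quadruple of Lemma 2.2(c) satisfies (10). If $\|z\|=1$, choose $\lambda,\mu\in B$ with $\lambda-\mu=\rho\langle z,\cdot\rangle$, and complete them to $w\in M(x)$ with $\|a\|,\|b\|\le c(x)$. Then (10) holds with $\tau=2c(x)/\rho$. This proves (11), which provides a continuous section. Increasing $\tau$ preserves (10), so the fibers of $E_4\to J$ are intervals. Moving $\tau$ linearly to $2c(x)/\rho$ therefore retracts $E_4$ onto the section.

It remains to identify $J$. Let $I=[-1,1]$, $J_0=S$ and
$$J_k=(K\times\partial I^k)\cup(S\times I^k),\quad k\ge1.$$
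Then $J$ is homeomorphic to $J_{m-1}$. For $k\geq1$, the set $J_k$ is the union of its closed subsets $J_k^\pm$ on which $\pm z_k\ge0$, and their intersection is a copy of $J_{k-1}$. Moving $z_k$ to $\pm1$ deforms $J_k^\pm$ onto the convex set $K\times I^{k-1}\times\{\pm1\}$. So both subsets are contractible. The Mayer–Vietoris sequence for closed subsets of a metric space gives $\tilde H^q(J_k)\cong\tilde H^{q-1}(J_{k-1})$. With our convention, this also holds when $J_{k-1}=\emptyset$. Induction proves (7).

For semialgebraic data, all the sets $E_i$, $J_k$ and $J_k^\pm$ are semialgebraic by the Tarski–Seidenberg theorem [5]. By Lemma 4.1(b), the maps in (9) are homotopy equivalences. Triangulate $J_k$ so that $J_k^\pm$ are subcomplexes. A union of two contractible subcomplexes is homotopy equivalent to the suspension of their intersection, so $J_k\simeq\Sigma J_{k-1}$. Hence $\mathcal D\simeq J_{m-1}\simeq\Sigma^{m-1}S$. □

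Reading (7) in the degrees $q\le m-1$, we obtain a solvability criterion and a count of the components of $S$.

**Corollary 4.1.** Assume (i)–(iii) of Theorem 4.1 and let $m\ge2$.

(a) $\tilde H^q(\mathcal D)=0$ for all $q<m-2$, whether or not (P) is solvable.

(b) $\tilde H^{m-2}(\mathcal D)$ is $0$ if (P) is solvable, and $\mathbb Z$ otherwise. In particular, for $m=2$, (P) is solvable if and only if $\mathcal D$ is connected.

(c) If $S$ has exactly $k$ components, where $1\le k<\infty$, then $\tilde H^{m-1}(\mathcal D)\cong\mathbb Z^{k-1}$.

For semialgebraic data, Theorem 4.1 gives the only restriction on the homotopy type of $\mathcal D$.

**Corollary 4.2.** Let $\dim Y=m<\infty$ and let $C$ be pointed and semialgebraic. As $X,K,\varphi,g$ range over all semialgebraic data satisfying (i)–(iii), the homotopy types of $\mathcal D$ are exactly those of $\Sigma^{m-1}A$, where $A$ is a compact, possibly empty, polyhedron.

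**Proof.** The closed semialgebraic set $S$ has the homotopy type of a compact polyhedron [5, Chapter 9], so one direction follows from Theorem 4.1. Conversely, realize $A$ in $X=K=\mathbb R^n$. Put $d(x)=\operatorname{dist}(x,A)$, or $d=1$ if $A=\emptyset$. For $F_x=0$ and $G_x(h)=d(x)h_1e$, we have $S=A$. □

The two restrictions in Theorem 4.1 illustrated below are needed already for $Y=\mathbb R$ and $C=\mathbb R_+$.

**Example 4.1.** (a) The homotopy equivalence may fail for data which are not semialgebraic. Let $X=K=\mathbb R$, $G_x(h)=|h|$, $F_0(h)=|h|$ and
$$F_x(h)=\max\{h\sin(1/x),\ |h|-|x|\},\quad x\ne0.$$
Since $|h|-|x|\le F_x(h)\le|h|$, the data are jointly continuous. Here $S=\mathbb R$, while $\mathcal D$ is the closure of the graph of $\sin(1/x)$, which is not path-connected.

(b) Formula (7) may fail in the norm topology when $\dim X=\infty$. Let $X=K=L^2(0,\infty)$. Let $p(0)=0$, and for $x\neq0$ let $p(x)$ be the indicator function of $[1/\|x\|,\,1+1/\|x\|]$. The map $p$ is bounded and norm-to-weak continuous, so $F_x(h)=-G_x(h)=\langle p(x),h\rangle$ is jointly continuous. Here $S=X$. The set $\mathcal D$ is the graph of $p$, which is disconnected because $(0,0)$ is an isolated point.

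**Remark 4.1.** For $Y=\mathbb R$ and $C=\mathbb R_+$, Theorem 3.1 says that $D(x)$ is non-empty exactly when $x$ solves (P). For continuous convex data, this is the equivalence of primal and dual problems obtained in [7, 15]. Theorems 3.1 and 4.1 give the form which that equivalence takes with several criteria.
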